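# Which Derivatives Can Be Estimated from Equispaced Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-based methods aim to estimate a derivative without first estimating the regression function. We determine when this is possible in any dimension. A function $m$ is observed with Gaussian noise at about $n$ equispaced points of a $d$-dimensional cube. The target is $P(\partial)m$ at the center, where $P(\partial)$ is a differential operator with real constant coefficients and $P(\partial)m$ has Hölder smoothness $s>d/2$.

Suppose first that $m$ is only bounded and continuous. If every irreducible factor of $P$ is hypoelliptic along a rational subspace, the classical minimax rate is attained. For every other operator, no estimator is uniformly consistent, even without noise. The function $m$ itself can be estimated only when $P$ is hypoelliptic.

When $m$ has Hölder smoothness $0<\beta<s+\deg P$ and $P$ is homogeneous with simple real characteristics, we find the minimax risk up to constants. It depends on the integer points near the zero set of $P$. For the source of a Lipschitz wave in three space dimensions, with $s>2$, the rate is $n^{-s/(4s+8)}$ at wave speed $1$ and $n^{-s/(2s+8)}$ at wave speed $\sqrt7$.

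**Keywords:** nonparametric derivative estimation, difference sequence, equidistant design, aliasing, hypoelliptic operator, minimax rate

## 1. Introduction

In many regression problems the quantity of interest is a derivative of the mean function. With one covariate it may be a velocity or an acceleration. With several it may be a marginal effect, an interaction, or the source of a physical field recorded on a space-time grid. In the multivariate problems the derivative can be much more regular than the mean. A smooth marginal effect can sit on a rough baseline, and a wave with rough initial data stays rough however smooth its source is.

Three lines of earlier work are relevant: difference-based estimation, minimax theory, and inverse problems with arithmetic structure. Difference-based derivative estimators were developed by Müller et al. (1987), Charnigo et al. (2011) and De Brabanter et al. (2013). Wang and Lin (2015) regressed symmetric difference quotients on their squared lags, and argued that the derivative should be a direct target rather than a by-product of the mean. Dai et al. (2016) optimized the difference sequence, and Wang et al. (2019) gave a robust version. These papers treat one covariate.

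In minimax theory, Stone (1980) found the rate for a derivative in any dimension when the mean is smooth in all directions. The effect of a rough mean on a smoother target has been studied for variance functions (Wang et al., 2008) and treatment effects (Kennedy et al., 2024). Doumèche (2026) studied regression under an imperfect differential constraint. Messenger and Bortz (2021, 2022) identified differential equations from grid data by moving derivatives onto a test function, and studied the consistency of this method.

As for arithmetic structure, Diophantine approximation governs boxcar deconvolution (Johnstone and Raimondo, 2004), the recovery of waves from snapshots (Gonzalez et al., 2023), and regularity on the torus (Greenfield and Wallach, 1972). Lattices on which a given form stays away from zero underlie the quadrature rules of Frolov (1976).

These results leave open a basic question behind the proposal of Wang and Lin (2015): which derivatives can be estimated from equispaced data when smoothness is assumed only for the derivative? We answer it for all operators with real constant coefficients, at an interior point and for target smoothness $s>d/2$. For a bounded mean there are exactly three cases:

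1. Both the mean and the derivative can be estimated.
2. The mean cannot be estimated, but the derivative can, at Stone's rate.
3. Neither can be estimated.

The case is decided by the factorization of the operator. We then allow the mean some Hölder smoothness and obtain the order of the minimax risk for every homogeneous operator with simple real characteristics. This class contains all directional derivatives and wave operators. To our knowledge, neither the classification nor these rates were known. The estimator is a standard kernel derivative, and the proof of the classification uses Hörmander's (1983) theory of hypoellipticity and localization at infinity.

Section 2 describes the problem and the estimator. Section 3 gives the classification, and Section 4 gives the rates for a Hölder mean. Section 5 discusses the scope of the results. The proofs are in Appendices A–F.

## 2. Motivation and Estimation Methodology

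We first explain why eliminating the mean is harder in several dimensions, and then define the estimator.

### 2.1 Motivation

Let $\Omega=(-1/2,1/2)^d$ and consider the model
$$Y_x=m(x)+\epsilon_x,\qquad x\in G_N=\Omega\cap N^{-1}\mathbb Z^d, \tag{1}$$
where the errors are independent normal variables with mean zero and fixed variance $\sigma^2>0$. The sample size is about $n=N^d$. Let $P$ be a real polynomial of degree $r\ge1$, and put $f=P(\partial)m$ in the sense of distributions. The target is $f(0)$.

Write $\|g\|_0$ for the supremum norm. For $a>0$, let $\|g\|_a$ be the usual Hölder norm, based on derivatives of order strictly less than $a$. Thus $a=1$ is the Lipschitz case. Define
$$\mathcal M=\{m\in C(\Omega):\ \|m\|_\beta\le1,\ \|P(\partial)m\|_s\le1\},\qquad 
\mathcal R_N=\inf_{\tilde f}\sup_{m\in\mathcal M}\big(E[\tilde f-f(0)]^2\big)^{1/2}.$$
If $m$ has $s+r$ derivatives in all directions, the optimal rate is Stone's rate
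$$\psi_n=n^{-s/(2s+2r+d)}.$$
We are interested in $0\le\beta<s+r$.

A difference sequence should eliminate the functions $g$ with $P(\partial)g=0$. In one dimension these form a finite-dimensional space, and elimination is a matter of solving a few linear equations. In higher dimensions the space is infinite-dimensional. For $\partial_1$ in the plane it contains every function of $x_2$, and differences along rows remove them all. For $\partial_1+\sqrt2\,\partial_2$ it contains every function of $\sqrt2x_1-x_2$, and these take arbitrary values on the grid.

The general obstruction is aliasing. Put
$$\eta_k=2\pi Nk,\qquad k\in\mathbb Z^d.$$
If a smooth function $v$ solves $P(\partial+i\eta_k)v=0$, then
$$m(x)=(1-e^{i\eta_k\cdot x})v(x)\quad\text{satisfies}\quad m=0\text{ on }G_N,\qquad P(\partial)m=P(\partial)v. \tag{2}$$
Such a mean cannot be seen in the data, although its derivative is smooth and need not vanish. Since $P$ is real, we may take real or imaginary parts in (2).

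### 2.2 Estimation Methodology

Let $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. Fix a smooth function $\theta$ of $|\xi|$, with values in $[0,1]$, that equals one for $|\xi|\le1$ and zero for $|\xi|\ge2$. For an inverse bandwidth $u$, define
$$B(\xi)=\theta(2\xi/u),\qquad \hat\phi=B,\qquad w=P(\partial)\phi .$$
The estimator is
$$\tilde f_u=N^{-d}\sum_{x\in G_N}w(-x)Y_x. \tag{3}$$
Its variance is $O(u^{2r+d}/n)$ and its smoothing bias is $O(u^{-s})$. Replacing an integral by a sum over the grid produces a second bias. The direct bound for this term is $O(u^rN^{-\beta})$, which diverges when $\beta=0$. The next two sections show how far it can be improved, and that no other estimator has a better rate.

## 3. Properties for a Bounded Mean Function

In this section we classify the operators and compare estimation of the derivative with estimation of the mean.

### 3.1 Asymptotic Results

A subspace of $\mathbb R^d$ is *rational* if it is spanned by integer vectors. Let $\pi_U$ be the orthogonal projection onto $U$, extended linearly to $\mathbb C^d$.

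**Definition 1** *A nonconstant polynomial $R$ is hypoelliptic along $U$ if $R(z)=R(\pi_Uz)$ for all $z$, and $|\operatorname{Re}z|\to\infty$ whenever $z\to\infty$ in $U+iU$ with $R(z)=0$. The polynomial $P$ is admissible if each of its irreducible factors over $\mathbb C$ is hypoelliptic along some rational subspace, which may depend on the factor.*

The first requirement says that $R(\partial)$ differentiates only in directions from $U$. The second is Hörmander's criterion for all solutions of $R(\partial)g=0$ on $U$ to be smooth. When $U=\mathbb R^d$, we simply call $R$ hypoelliptic.

**Theorem 2 (Classification)** *Assume model (1), and let $P$ be any real polynomial of degree $r\ge1$.*

*(a) If $P$ is admissible, $s>d/2$ and $0\le\beta<s+r$, then $\mathcal R_N\asymp\psi_n$. The rate is attained by (3) with $u=n^{1/(2s+2r+d)}$.*

*(b) If $P$ is not admissible and $\beta=0$, then $\inf_N\mathcal R_N>0$ for every $s>0$. This remains true when $\sigma=0$.*

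So for a bounded mean and $s>d/2$ there are no intermediate rates. Either smoothness of the mean is unnecessary, or uniform consistency fails without it.

### 3.2 Comparison with Estimation of the Mean

**Theorem 3 (Estimation of the Mean)** *Assume model (1), with $\beta=0$ and $s>d/2$. There are estimators $\tilde m$ with*
$$\sup_{m\in\mathcal M}E\int_{|x|\le1/8}(\tilde m-m)^2\to0$$
*if and only if $P$ is hypoelliptic.*

Factors of a hypoelliptic polynomial are hypoelliptic, so such a polynomial is admissible. Theorems 2 and 3 therefore give the three cases in Table 1.

| Operator | Examples | Mean estimable | $\mathcal R_N$ |
|---|---|---|---|
| Hypoelliptic | every operator for $d=1$; Laplace and heat operators | yes | $\asymp\psi_n$ |
| Admissible, not hypoelliptic | every $\partial^\alpha$ for $d\ge2$; $\partial_2^2-\partial_1^2$; $\partial_1^2+\partial_2^2$ for $d=3$ | no | $\asymp\psi_n$ |
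| Not admissible | $\partial_1+\sqrt2\,\partial_2$; $\partial_1\partial_2+1$; $\partial_3^2-\partial_1^2-\partial_2^2$ | no | $\asymp1$ |

Table 1: The three cases for $\beta=0$ and $s>d/2$.

The middle row consists of exactly those derivatives that can be estimated although the mean cannot. It is empty in one dimension. Lower-order terms matter: $\partial_1\partial_2m$ can be estimated at Stone's rate, whereas $\partial_1\partial_2m+m$ cannot be estimated consistently.

## 4. Properties for a Hölder Mean Function

When $\beta>0$, a wave of high frequency must have a small amplitude, and consistency is restored. We now find the rate.

### 4.1 Asymptotic Results

Let $P$ be homogeneous, with real zero set $Z=\{\xi\in\mathbb R^d:P(\xi)=0\}$. It has *simple real characteristics* if $\nabla P\ne0$ on $Z\setminus\{0\}$. Define
$$A_N=\sup\ \min\left\{\frac{|P(\xi)|}{(N|k|)^{\beta}},\ \frac1{(1+|\xi|)^{s}}\right\}. \tag{4}$$
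The supremum is over $k\in\mathbb Z^d\setminus\{0\}$ and real $\xi$ with $|\xi|\le N$ and $P(\xi+\eta_k)=0$. It is zero if there is no such pair. The quantity $A_N$ measures the largest derivative that a single plane wave can hide through (2).

**Theorem 4 (Minimax Risk)** *Assume model (1) with $d\ge2$. Let $P$ be real and homogeneous of degree $r\ge1$, with simple real characteristics. If $s>d/2$ and $0<\beta<s+r$, then*
$$\mathcal R_N\asymp\psi_n+A_N .$$
*The rate is attained by (3), with $u$ defined by $(1+5u)^{-s}=2(\psi_n+A_N)$.*

Theorem 4 needs no Diophantine assumption and loses no logarithmic factor. It shows that superposing many aliased waves does no more harm, up to a constant, than the worst single wave.

### 4.2 Two Examples

**Corollary 5 (Directional Derivatives)** *Under the assumptions of Theorem 4, let $P(\partial)=v\cdot\nabla$ with $|v|=1$. If $v$ is proportional to an integer vector, then $\mathcal R_N\asymp\psi_n$. If $v$ is badly approximable, that is, $|v\cdot k|\ge c|k|^{1-d}$ for some $c>0$ and all nonzero integer vectors $k$, then*
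$$\mathcal R_N\asymp\psi_n+n^{-\beta s/\{(d-1)(s+1)+\beta\}}.$$

**Corollary 6 (Wave Operators)** *Under the assumptions of Theorem 4, let $d\ge3$ and $P(\partial)=\partial_d^2-a^2(\partial_1^2+\dots+\partial_{d-1}^2)$ with $a>0$. If $a^2$ is rational, then*
$$\mathcal R_N\asymp\begin{cases}\psi_n+N^{-\beta s/(s+2)},& a^2\text{ is a sum of }d-1\text{ rational squares},\\[2pt] \psi_n+N^{-2\beta s/(s+2+\beta)},&\text{otherwise}.\end{cases}$$
*For every real $a>0$, the risk lies between these two orders.*

For example, take three space dimensions, so that $d=4$, a Lipschitz mean and $s>2$. Since $7$ is not a sum of three rational squares,
$$\mathcal R_N\asymp n^{-s/(4s+8)}\quad(a=1),\qquad \mathcal R_N\asymp n^{-s/(2s+8)}\quad(a=\sqrt7).$$
Here $a$ is the wave speed in grid units, which is set by the ratio of the time step to the space step. For large $s$, the choice of this ratio changes the rate from nearly $n^{-1/4}$ to nearly $n^{-1/2}$.

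## 5. Discussion

Wang and Lin (2015) build a difference sequence by eliminating the terms that precede the derivative of interest. Theorem 2 shows how far this principle extends. For an admissible operator, the weights in (3) factor, up to negligible tails, into a smoothing sequence and one difference sequence for each irreducible factor. Each difference sequence runs along its own sublattice. For any other operator and a merely bounded mean, no linear or nonlinear method can perform the elimination.

The obstruction comes from the design. With $n$ independent uniform design points $X_j$, the estimator $n^{-1}\sum_jw(-X_j)Y_j$ has bias $O(u^{-s})$ by (6) below, and variance at most $(1+\sigma^2)n^{-1}\int w^2$. It therefore attains $\psi_n$ for every $P$, even when $\beta=0$.

Our results concern an interior point and constant coefficients. The upper bounds on the grid require $s>d/2$ and use the smoothness parameters to choose $u$. For $\beta>0$, we have not determined the rates of non-admissible operators with lower-order terms or multiple real characteristics.

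## Appendix A. Preliminary Bounds

Constants $c,C>0$ do not depend on $N$ or on $m\in\mathcal M$. A quantity is *negligible* if it is $O(N^{-M})$ for every $M$. In the upper bounds, $s>d/2$, $N$ is large, and
$$N^c\le u\le Cn^{1/(2s+2r+d)}, \tag{5}$$
so that $u=o(N)$.

Fix $\chi\in C_c^\infty(\Omega)$ equal to one on $|x|\le1/4$. Put $m_0=\chi m$ and $f_0=\chi f$, extended by zero. Leibniz's rule gives
$$P(\partial)m_0=f_0+\kappa,\qquad \kappa=\sum_{|\alpha|<r}\partial^\alpha(c_\alpha m),$$
with fixed $c_\alpha\in C_c^\infty(\Omega)$ that vanish on $|x|<1/4$. The kernel $\phi$ has integral one, vanishing higher moments and rapid decay on the scale $1/u$. Hence
$$\phi*f_0(0)=f(0)+O(u^{-s}),\qquad \phi*\kappa(0)\text{ is negligible}. \tag{6}$$

Define
$$\mu=N^{-d}\sum_{x\in N^{-1}\mathbb Z^d}w(x)\delta_x,\qquad \mathcal Lg=\mu*g(0).$$
For every $M$ we have $|w(x)|\le C_Mu^{r+d}(1+u|x|)^{-M}$. It follows that $E\tilde f_u-\mathcal Lm_0$ is negligible and
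$$\operatorname{Var}\tilde f_u\le Cu^{2r+d}/n\le C\psi_n^2,\qquad |\mathcal Lg|\le Cu^r\|g\|_0. \tag{7}$$
By Poisson summation, $\hat\mu(\zeta)=\sum_k\hat w(\zeta-\eta_k)$. For a Schwartz function $g$,
$$\mathcal Lg=(2\pi)^{-d}\sum_{k\in\mathbb Z^d}\int P(i\xi)B(\xi)\hat g(\xi+\eta_k)\,d\xi. \tag{8}$$

Let $D$ be the union of the balls of radius $u$ about the points $\eta_k$, $k\ne0$. Its intersection with the shell $2^lN\le|\zeta|<2^{l+1}N$ has volume at most $C2^{ld}u^d$. Since $f_0$ is compactly supported and $\|f_0\|_s\le C$, the $L_2$ norm of $\hat f_0$ on this shell is at most $C(2^lN)^{-s}$. Apply the Cauchy–Schwarz inequality and sum over $l\ge0$ to get
$$u^r\int_D|\hat f_0|\le Cu^{r+d/2}N^{-s}\le Cu^{-s}. \tag{9}$$
The last step uses $u^{s+r+d/2}\le CN^{d/2}$. The same shell argument gives
$$\int(1+|\zeta|)^a|\hat f_0(\zeta)|\,d\zeta\le C,\qquad 0\le a<s-d/2. \tag{10}$$

Finally, for every $P$ and $0\le\beta<s+r$,
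$$\mathcal R_N\ge c\psi_n. \tag{11}$$
To see this, choose $g\in C_c^\infty$ such that the principal part of $P(\partial)$, applied to $g$, is nonzero at the origin. Put $m(x)=cu^{-s-r}g(ux)$ with $u=n^{1/(2s+2r+d)}$ and $c$ small. Then $m\in\mathcal M$, $|f(0)|\asymp\psi_n$ and $\sum_{x\in G_N}m(x)^2\le C$. The two-point bound for $m$ and $0$ gives (11); see Tsybakov (2009, Chapter 2).

## Appendix B. Proof of Theorem 2(a)

By (7) and (11), it suffices to show that $\mathcal Lm_0=f(0)+O(u^{-s})$.

We use the following result of Hörmander (1983, Section 11.1). If $R$ is hypoelliptic along $U$, then $|R(i\zeta)|\to\infty$ as $\zeta\to\infty$ in $U$, and $R(\partial)$ has a fundamental solution on $U$ that is smooth away from the origin. Cutting this solution off gives, for any $\varepsilon>0$, a distribution $F$ on $U$ supported in $|x|\le\varepsilon$ with
$$R(\partial)F=\delta_0+\omega,\qquad \omega\in C_c^\infty(U),\qquad \sup|\hat F|<\infty. \tag{12}$$
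The last property holds because $\hat F$ is continuous and $R(i\zeta)\hat F(\zeta)=1+\hat\omega(\zeta)$.

*Step 1: factorization of the weights.* Write $P=R_1\cdots R_J$, where $R_j$ has degree $r_j$ and is hypoelliptic along the rational subspace $U_j$. Let $\Lambda_j=U_j\cap\mathbb Z^d$, with dual lattice $\Lambda_j^*\subset U_j$. Let $\varphi_j$ be the function on $U_j$ with Fourier transform $\theta(\xi/u)$, and put
$$\mu_j=\operatorname{covol}(N^{-1}\Lambda_j)\sum_{x\in N^{-1}\Lambda_j}\{R_j(\partial)\varphi_j\}(x)\,\delta_x .$$
We regard distributions on $U_j$ also as distributions on $\mathbb R^d$. Their Fourier transforms then depend only on $\pi_{U_j}\zeta$.

The transform $\hat\mu_j$ is the periodization of $R_j(i\xi)\theta(\xi/u)$ over $2\pi N\Lambda_j^*$. Since $\pi_{U_j}\mathbb Z^d\subset\Lambda_j^*$ and $u=o(N)$,
$$\hat\mu_j(\xi+\eta_k)=R_j(i\xi),\qquad |\xi|\le u,\ k\in\mathbb Z^d.$$
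Let $\mu_0=N^{-d}\sum_x\phi(x)\delta_x$, whose transform is $\sum_kB(\zeta-\eta_k)$. Comparing transforms gives
$$\mu=\mu_0*\mu_1*\cdots*\mu_J.$$

*Step 2: division of each factor.* The measure $e_j=\mu_j-R_j(\partial)\varphi_j$ on $U_j$ has total variation at most $Cu^{r_j}$, and its transform vanishes on $|\zeta|\le cN$. Take $F_j,\omega_j$ from (12). In $\omega_j*e_j$ we may smoothly remove from $\omega_j$ its frequencies below $cN/2$. What remains of the fixed smooth function $\omega_j$ has negligible $L_1$ norm. So $\omega_j*e_j$ is negligible in $L_1(U_j)$.

Let a prime denote multiplication by a fixed smooth cutoff that equals one near zero and is supported in $|x|\le\varepsilon$. This changes $\mu_0$, $e_j$, $\varphi_j$ and the derivatives of $\varphi_j$ negligibly in total variation. Define
$$\nu_j=\varphi_j'+F_j*e_j'.$$
This distribution is supported in $|x|\le2\varepsilon$, and
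$$R_j(\partial)\nu_j=R_j(\partial)\varphi_j'+e_j'+\omega_j*e_j'$$
is a measure that differs negligibly from $\mu_j$ in total variation. Moreover, $|\hat\nu_j|\le Cu^{r_j}$ everywhere, and $\hat\nu_j-1$ is negligible on $|\zeta|\le u$.

*Step 3: the bias.* Take $(2J+1)\varepsilon<1/4$ and put $\nu=\nu_1*\cdots*\nu_J$. Since $m_0$ is bounded, $\mathcal Lm_0$ differs negligibly from the value at zero of the continuous function
$$\mu_0'*R_1(\partial)\nu_1*\cdots*R_J(\partial)\nu_J*m_0=\mu_0'*\nu*(f_0+\kappa).$$
The term containing $\kappa$ vanishes near zero because of the supports. The other term has an integrable Fourier transform by (10). Therefore, up to negligible terms,
$$\mathcal Lm_0=(2\pi)^{-d}\int\hat\mu_0\hat\nu\hat f_0=\phi*f_0(0)+O\Big(u^r\int_D|\hat f_0|\Big).$$
Now (6) and (9) complete the proof. ∎

## Appendix C. Proof of Theorem 2(b)

**Lemma 7** *Let $Q$ be a nonzero polynomial that does not divide $P$. Suppose that for every $N$ there are $k_j\in\mathbb Z^d$ and scalars $c_j\ne0$ such that $Q_j=c_jP(\cdot+i\eta_{k_j})\to Q$ coefficientwise. Then $\inf_N\mathcal R_N>0$ for $\beta=0$, every $s>0$ and every $\sigma\ge0$.*

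*Proof.* Some irreducible polynomial has larger multiplicity in $Q$ than in $P$. Take a smooth point $z_0$ of its zero set that lies on no other component of $\{PQ=0\}$, and a transversal complex line $z(t)=z_0+tz_1$. Then $Q(z(t))$ and $P(z(t))$ have finite orders $a>b\ge0$ at $t=0$.

Choose a closed disc about zero that contains no other zero of $Q(z(t))$. For large $j$, integrate over its boundary to define
$$v_j(x)=\frac1{2\pi i}\oint\frac{t^{a-b-1}e^{z(t)\cdot x}}{Q_j(z(t))}\,dt .$$
Cauchy's theorem gives $Q_j(\partial)v_j=0$. The functions $v_j$ converge on $\bar\Omega$, with all derivatives, to the function $v$ defined with $Q$ in place of $Q_j$. This limit does not depend on $N$. Also $P(\partial)v(0)\ne0$, since it is the residue at a simple pole.

For each $N$, take $j$ large and apply (2) to $cv_j$, where $c$ is small and independent of $N$. The real or imaginary part is a function $m\in\mathcal M$ that vanishes on $G_N$ and has $|f(0)|\ge c'>0$. The means $m$ and $-m$ give the same law of the data, so $\mathcal R_N\ge c'$. ∎

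For a real polynomial curve $\gamma$ and a nonzero polynomial $S$, let $S_\gamma(z)$ be the leading coefficient of $S(z+i\gamma(t))$ as a polynomial in $t$. This is a localization at infinity in the sense of Hörmander (1983, Section 10.2). It is multiplicative: $(S_1S_2)_\gamma=(S_1)_\gamma(S_2)_\gamma$.

**Lemma 8** *(a) If $R=R\circ\pi_U$ is nonconstant and is not hypoelliptic along $U$, there is a nonconstant polynomial curve $\gamma$ in $U$, with $\gamma(0)=0$, such that $R_\gamma$ is nonconstant.*

*(b) Let $\gamma$ be a nonconstant polynomial curve with $\gamma(0)=0$, and let $W$ be the smallest rational subspace containing it. For every $N$ and $y\in W$, there are integer vectors $k_j\to\infty$ and scalars $c_j>0$ such that $c_jP(\cdot+i\eta_{k_j})\to P_\gamma(\cdot+iy)$.*

*Proof.* (a) For some $M$, the semialgebraic set
$$\{z\in U+iU:R(z)=0,\ |\operatorname{Re}z|\le M\}$$
is unbounded. By curve selection and Puiseux expansion, an unbounded semialgebraic set contains a curve tending to infinity of the form $z(t)=\sum_{l\le q}z_lt^l$, convergent for large real $t$ (Bochnak et al., 1998). Since its real part is bounded,
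$$z(t)=i\gamma(t)+z_0+o(1)$$
for a nonconstant polynomial curve $\gamma$ in $U$ with $\gamma(0)=0$. For some $a$, we have $t^{-a}R(z+i\gamma(t))\to R_\gamma(z)$ locally uniformly. Hence $R_\gamma(z_0)=0$. As $R_\gamma$ is nonzero, it is nonconstant.

(b) A nontrivial character of the torus $W/2\pi N(W\cap\mathbb Z^d)$ has the form $x\mapsto e^{i\lambda\cdot x/N}$, with a nonzero rational vector $\lambda\in W$. By minimality of $W$, the polynomial $\lambda\cdot\gamma(t)$ is nonconstant. Thus
$$T^{-1}\int_0^Te^{i\lambda\cdot\gamma(t)/N}dt\to0\qquad(T\to\infty).$$
By Weyl's criterion, $\gamma$ is equidistributed in the torus. So there are $t_j\to\infty$ and $k_j$ with $\eta_{k_j}-\gamma(t_j)\to y$. Take $c_j=t_j^{-a}$, where $a$ is the degree in $t$ of $P(z+i\gamma(t))$. ∎

We now prove the theorem. Let $R$ be an irreducible factor of $P$ that is hypoelliptic along no rational subspace. Let $W_R$ be the largest rational subspace under whose translations $R$ is invariant, and put $U=W_R^\perp$. Then $U$ is rational and $R=R\circ\pi_U$. Take $\gamma$ and $W$ from Lemma 8. Since $\{0\}\ne W\subset U$, the factor $R$ is not $W$-invariant.

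By Lemmas 7 and 8(b), it suffices to find $y\in W$ such that $P_\gamma(\cdot+iy)$ does not divide $P$. Suppose that all these translates divide $P$. They have the same part of highest degree, and $P$ has only finitely many divisors with that part. By continuity in $y$, the translates coincide. Hence $P_\gamma$ is $W$-invariant. So are its irreducible factors, because the degree in the $W$-variables is additive.

Write $P=S_1S_2$, where $S_1$ is the product of the $W$-invariant irreducible factors, with multiplicities. We have shown that $P_\gamma$ divides $S_1$. On the other hand,
$$P_\gamma=(S_1)_\gamma(S_2)_\gamma=S_1\,(S_2)_\gamma,$$
so $(S_2)_\gamma$ is constant. But $R$ divides $S_2$, and hence the nonconstant polynomial $R_\gamma$ divides $(S_2)_\gamma$. This is a contradiction. ∎

## Appendix D. Proof of Theorem 3

If $P$ is hypoelliptic, apply (12) to $P$ with $\varepsilon$ small. On $|x|\le1/6$,
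$$m=F*f_0-\omega*m_0.$$
By (10), these functions are uniformly Hölder continuous. Local averages over windows of width $N^{-1/2}$ are therefore uniformly consistent.

If $P$ is not hypoelliptic, apply Lemma 8 with $R=P$, $U=\mathbb R^d$ and $y=0$. Fix a zero $z_0$ of $P_\gamma$, and a complex line through it on which $P_\gamma$ does not vanish identically. For each $N$, Hurwitz's theorem on this line gives $z_j\to z_0$ with $P(z_j+i\eta_{k_j})=0$. The functions
$$c\,(1-e^{i\eta_{k_j}\cdot x})e^{z_j\cdot x}$$
vanish on the grid. For a fixed small $c$ and large $j$, their real and imaginary parts belong to $\mathcal M$. By the Riemann–Lebesgue lemma, their $L_2$ norms on $|x|\le1/8$ converge to a positive number that does not depend on $N$. This excludes uniform consistency. ∎

## Appendix E. Proof of Theorem 4

### E.1 The Lower Bound

For a pair $(k,\xi)$ in (4), use (2) with $v(x)=be^{i\xi\cdot x}$. Then
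$$\|m\|_\beta\le C|b|(N|k|)^\beta,\qquad \|f\|_s\le C|bP(\xi)|(1+|\xi|)^s,\qquad |f(0)|=|bP(\xi)|.$$
Take $|b|$ as large as these bounds permit, choose its argument so that $f(0)$ is real, and take real parts. This gives $\mathcal R_N\ge cA_N$. Together with (11), it proves the lower bound.

### E.2 Two Lemmas

Write $P=P_0\ell_1\cdots\ell_p$, where the $\ell_j$ are real linear forms of norm one and $P_0$ has no real linear factor. Let $Z_0,Z_1,\dots,Z_p$ be the real zero sets of these factors. No two of them share a nonzero point, because $\nabla P$ would vanish there. For $j\ge1$, put $P_j=P/\ell_j$.

**Lemma 9** *There is $c>0$ such that the following hold for $\eta\in\mathbb R^d$ and $u>0$ whenever $|\eta|/u$ is large enough.*

*(a) If $\operatorname{dist}(\eta,Z_0)\le4u$, there is a real $\xi$ with $|\xi|\le5u$, $P(\xi+\eta)=0$ and $|P(\xi)|\ge cu^r$.*

*(b) If $|\ell_j(\eta)|\le4u$, there is a real $\xi$ with $|\xi|\le5u$, $P(\xi+\eta)=0$ and $|P(\xi)|\ge c|\ell_j(\eta)|u^{r-1}$.*

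*Proof.* By homogeneity, take $u=1$. Note that a homogeneous polynomial that vanishes on an affine hyperplane also vanishes on the parallel hyperplane through zero.

(a) Suppose that the assertion fails along a sequence $\eta^{(l)}\to\infty$, with constants tending to zero. Passing to a subsequence, choose $\zeta_l\in Z_0$ with
$$\zeta_l-\eta^{(l)}\to\xi_0,\qquad|\xi_0|\le4,\qquad \zeta_l/|\zeta_l|\to\zeta^*\in Z_0.$$
Then $P(\zeta_l+y)/|\zeta_l|^{r-1}\to\nabla P(\zeta^*)\cdot y$ locally uniformly. By the intermediate value theorem, each $y$ in the hyperplane $\Pi=\nabla P(\zeta^*)^\perp$ is a limit of points $y_l$ with $P(\zeta_l+y_l)=0$.

The assumed failure forces $P(\xi_0+y)=0$ for all $y\in\Pi$ with $|y|<1$. Hence $P$ vanishes on $\Pi$, so $\Pi=Z_j$ for some $j\ge1$. Euler's identity gives $\zeta^*\in\Pi$. Thus $\zeta^*\in Z_0\cap Z_j$, a contradiction.

(b) Let $v_j$ be the unit vector with $\ell_j(\xi)=v_j\cdot\xi$. The function
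$$t\mapsto\max\{|P_j(tv_j+y)|:y\in Z_j,\ |y|\le1\}$$
is continuous on $[-4,4]$. It is positive, since otherwise $P_j$, and hence $\nabla P$, would vanish on $Z_j$. Use its positive minimum and take $t=-\ell_j(\eta)$. ∎

The next lemma allows the aliases near a hyperplane to be summed without loss.

**Lemma 10** *Let $T\ge1$, $\beta'=\max(\beta,1)$, and let $\delta>0$ be small enough in terms of $d$ and $\beta$. Suppose that a linear form $\lambda$ satisfies*
$$|\lambda(k)|\le\delta(|k|/T)^\beta\quad\text{for all }k\in\mathbb Z^d\text{ with }|\lambda(k)|\le4.$$
*Then there are at most $d$ numbers $a_h\in[1,2T]$ and linear forms $\lambda_h$, of Euclidean norm $|\lambda_h|\le Ca_h^{\beta'-1}T^{-\beta'}$, with the following property. For integer vectors $k$ with $|k|\le T$ and $|\lambda(k)|\le4$,*
$$\lambda(k)=\sum_h\lambda_h(k),\qquad \lambda_h(k)=0\ \text{ if }2|k|<a_h.$$

*Proof.* We first show that
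$$|\lambda(k)|\le4\delta(|k|/T)^{\beta'}\quad\text{whenever }|\lambda(k)|\le4. \tag{13}$$
Only the case $\beta<1$, $\lambda(k)\ne0$ needs proof. Apply the hypothesis to $qk$, where $q=\lfloor4/|\lambda(k)|\rfloor$. Since $2\le|\lambda(qk)|\le4$, we get $q|k|/T\ge1/\delta$, which gives (13).

Define the norm $\|x\|_*=|x|+T|\lambda(x)|$. Let $e_1,\dots,e_d$ be independent integer vectors attaining its successive minima $a_h=\|e_h\|_*\ge1$, and write $x=\sum_hc_h(x)e_h$. By the definition of the minima, $c_h(k)=0$ for integer $k$ with $\|k\|_*<a_h$.

Let $b$ be the volume of the unit ball of this norm. Minkowski's second theorem states that $b\prod_ha_h\le2^d$ (Cassels, 1959, Chapter VIII). Convexity of the ball gives $|\det(y_1,\dots,y_d)|\le2^{-d}d!\,b\prod_h\|y_h\|_*$. Since $|\det(e_1,\dots,e_d)|\ge1$, Cramer's rule yields
$$|c_h(x)|\le d!\,\|x\|_*/a_h.$$

Keep the indices with $a_h\le2T$, and let $V$ be the span of their vectors. For these indices $|\lambda(e_h)|\le2$, so (13) gives
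$$|\lambda(e_h)|\le4\delta(a_h/T)^{\beta'}\le C\delta a_h/T.$$
Thus $T|\lambda(x)|\le C\delta\|x\|_*$ on $V$. For small $\delta$, it follows that $\|x\|_*\le2|x|$ on $V$.

By (13), each $k$ in the conclusion has $\|k\|_*\le2|k|\le2T$, and so belongs to $V$. The forms $\lambda_h=\lambda(e_h)\,c_h\circ\pi_V$ have the required properties. ∎

### E.3 The Upper Bound

Put $\rho=\psi_n+A_N$ and take $u$ as in the theorem. Since $|P(\xi)|\le C|\xi|^r$, we have $A_N\le CN^{-\beta s/(s+r)}$. So (5) holds and $u^{-s}\asymp\rho$. By (7), it remains to prove that $\mathcal Lm_0=f(0)+O(\rho)$.

*Step 1: the aliases close to $Z$.* Since $(1+5u)^{-s}>A_N$, definition (4) gives
$$|P(\xi)|\le\rho(N|k|)^\beta\quad\text{if }k\ne0,\ |\xi|\le5u,\ P(\xi+\eta_k)=0.$$
Define $T$ by
$$\rho(NT)^\beta=\varepsilon u^r, \tag{14}$$
where $\varepsilon$ is a small fixed constant. Then $T\le N^C$, and Lemma 9 has two consequences:

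(i) $\operatorname{dist}(\eta_k,Z_0)>4u$ for $0<|k|\le T$.

(ii) For each $j\ge1$, the form $\lambda(k)=\ell_j(\eta_k)/u$ satisfies the inequality assumed in Lemma 10, with $\delta=C\varepsilon$.

*Step 2: low and high frequencies.* Let $S_t$ be the Fourier multiplier $\theta(\zeta/t)$. The standard bounds for smoothing a Hölder function are, for $1\le t\le t'$,
$$\|m_0-S_tm_0\|_0\le Ct^{-\beta},\qquad 
\|\nabla(S_{t'}-S_t)m_0\|_0\le\begin{cases}C(t')^{1-\beta},&\beta\le1,\\ Ct^{1-\beta},&\beta\ge1.\end{cases} \tag{15}$$
For $S_Nm_0$, only $k=0$ contributes to (8). Hence $\mathcal LS_Nm_0=f(0)+O(u^{-s})$ by (6). By (7), (14) and (15),
$$|\mathcal L(m_0-S_{N\max(T,1)}m_0)|\le Cu^r(NT)^{-\beta}\le C\rho.$$
This finishes the proof if $T\le1$. Otherwise it remains to bound $\mathcal Lg$ for $g=(S_{NT}-S_N)m_0$. Only $0<|k|\le T$ contribute to (8) for this function.

*Step 3: division by the symbol.* Put $\vartheta_{jk}=\theta(\ell_j(\eta_k)/(2u))$. Since $u=o(N)$, for each $k\ne0$ at most one $j$ has $|\ell_j(\eta_k)|\le4u$. For $0<|k|\le T$, define
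$$q_k(\xi)=B(\xi)\Big[\Big(1-\sum_j\vartheta_{jk}\Big)\frac{P(\xi)}{P(\xi+\eta_k)}+\sum_j\vartheta_{jk}\frac{P_j(\xi)}{P_j(\xi+\eta_k)}\Big],$$
omitting terms with zero coefficient. Direct multiplication gives
$$P(\xi)B(\xi)=P(\xi+\eta_k)q_k(\xi)-\sum_j\vartheta_{jk}\ell_j(\eta_k)P_j(\xi)B(\xi). \tag{16}$$

Let $H$ be a nonconstant polynomial among $P,P_1,\dots,P_p$, and let $\Delta(\zeta)$ be the distance to its real zero set. Simple characteristics, compactness of the sphere and homogeneity give
$$|H(\zeta)|\ge c|\zeta|^{\deg H-1}\Delta(\zeta).$$
Since $\Delta(\zeta)\le|\zeta|$, it follows that $|\partial^\alpha(1/H)|\le C_\alpha\Delta^{-\deg H-|\alpha|}$. By (i) and the choice of $\vartheta_{jk}$, each such denominator in $q_k$ is evaluated where $\Delta\ge u$. Therefore
$$|\partial^\alpha q_k|\le C_\alpha u^{-|\alpha|}\quad\text{uniformly in }k. \tag{17}$$

Let $\Theta$ be the multiplier of $S_{NT}-S_N$. The first term of (16) contributes to $\mathcal Lg$ the amount
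$$(2\pi)^{-d}\sum_{0<|k|\le T}\int q_k(\xi)\Theta(\xi+\eta_k)(\hat f_0+\hat\kappa)(\xi+\eta_k)\,d\xi .$$
The part containing $f_0$ is $O(u^{-s})$ by (9). In the other part, the $k$th term pairs $\kappa$ with $e^{-i\eta_k\cdot x}$ times the Fourier transform of $q_k\Theta(\cdot+\eta_k)$. By (17) and integration by parts, this transform and its derivatives are negligible on $|x|\ge1/4$. Both $|\eta_k|$ and the number of terms are at most powers of $N$, so the sum is negligible.

*Step 4: the linear factors.* Fix $j\ge1$ and put
$$b(x)=(2\pi)^{-d}\int P_j(\xi)B(\xi)e^{-i\xi\cdot x}d\xi.$$
Then
$$|b(x)|+u^{-1}|\nabla b(x)|\le Cu^{r-1+d}(1+u|x|)^{-d-1}. \tag{18}$$
By (ii) and Lemma 10, the $j$th remaining term of (16) contributes, up to a factor of modulus one,
$$\sum_hI_h,\qquad I_h=u\sum_{0<|k|\le T}\vartheta_{jk}\lambda_h(k)\,\widehat{bg}(\eta_k).$$

Only $|k|\ge\max(1,a_h/2)$ contribute to $I_h$. Without changing $I_h$, we may thus replace $g$ by
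$$g_h=(S_{NT}-S_{N\max(1,a_h/2)})m_0.$$
We may also extend the sum to all of $\mathbb Z^d$, since $\lambda_h(0)=0$ and $\widehat{bg_h}(\eta_k)=0$ for $|k|>T$.

We have $\vartheta_{jk}=\hat\nu(\eta_k)$ for a measure $\nu$ on the line normal to $Z_j$, whose total variation does not depend on $u$. Poisson summation gives
$$I_h=\frac{u}{2\pi iN}\,N^{-d}\sum_{x\in N^{-1}\mathbb Z^d}\{\nu*\lambda_h(\partial)(bg_h)\}(x).$$
By (18),
$$|I_h|\le Cu^rN^{-1}|\lambda_h|\,\big(\|\nabla g_h\|_0+u\|g_h\|_0\big).$$
If $\beta\le1$, then $|\lambda_h|\le C/T$, and by (15) the last factor is at most $C(NT)^{1-\beta}$. If $\beta\ge1$, then $|\lambda_h|\le Ca_h^{\beta-1}T^{-\beta}$, and the last factor is at most $C(Na_h)^{1-\beta}$. In both cases,
$$|I_h|\le Cu^r(NT)^{-\beta}\le C\rho.$$
There are at most $rd$ pairs $(j,h)$, so the proof is complete. ∎

## Appendix F. Proofs of Corollaries 5 and 6

For $\tau\ge0$, put
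$$u_\tau=N^{\beta(1+\tau)/(s+r+\beta\tau)}.$$
This is $o(N)$ because $\beta<s+r$. We use two consequences of (4).

For an upper bound, suppose that $|k|\ge c\operatorname{dist}(k,Z)^{-\tau}$ for all nonzero integer vectors. For $\tau=0$ this is no restriction. A pair in (4) has $\operatorname{dist}(k,Z)\le|\xi|/N$, so
$$A_N\le C\sup_{t>0}\min\{t^{r+\beta\tau}N^{-\beta(1+\tau)},t^{-s}\}=Cu_\tau^{-s}. \tag{19}$$
For a lower bound, $A_N\ge cu_\tau^{-s}$ holds if some pair in (4) satisfies
$$|k|\le C(N/u_\tau)^\tau,\qquad|\xi|\le Cu_\tau,\qquad|P(\xi)|\ge cu_\tau^r. \tag{20}$$

*Corollary 5.* The rational case follows from Theorem 2(a). In the badly approximable case, (19) applies with $\tau=1/(d-1)$. Dirichlet's theorem gives $k\ne0$ with $|v\cdot k|\le u_\tau/N$ and $|k|\le C(N/u_\tau)^\tau$. Bad approximability then gives $|v\cdot k|\ge cu_\tau/N$. So $\xi=-(v\cdot\eta_k)v$ satisfies (20), and Theorem 4 gives the rate.

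*Corollary 6.* The form $P$ is nondegenerate of rank at least three. It therefore has simple real characteristics and no linear factor.

For every $a$, (19) applies with $\tau=0$. Dirichlet's theorem gives $k=(k_1,0,\dots,0,k_d)$ with $1\le k_1\le CN/u_1$ and $|k_d-ak_1|\le u_1/(2\pi N)$. Lemma 9(a) then gives (20) with $\tau=1$. Hence
$$cu_1^{-s}\le A_N\le Cu_0^{-s},$$
which proves the last assertion.

Now let $a^2$ be rational. If $a^2=|y|^2$ with $y\in\mathbb Q^{d-1}$, then $(y,a^2)$ is a rational zero of $P$. Apply Lemma 9(a) to $\eta_k$, where $k$ is a fixed nonzero integer vector proportional to it. This gives (20) with $\tau=0$.

Conversely, a nonzero integer zero $(k',k_d)$ would give $a^2=|y|^2$ with $y=k_dk'/|k'|^2$. So if $a^2$ is not a sum of $d-1$ rational squares, $P(k)$ is a nonzero rational number with bounded denominator for every $k\ne0$. Then
$$c\le|P(k)|\le C|k|\operatorname{dist}(k,Z),$$
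and (19) applies with $\tau=1$. Theorem 4 gives both rates. ∎

## References

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

J.W.S. Cassels. *An Introduction to the Geometry of Numbers.* Springer, 1959.

R. Charnigo, B. Hall, and C. Srinivasan. A generalized $C_p$ criterion for derivative estimation. *Technometrics*, 53:238–253, 2011.

W. Dai, T. Tong, and M.G. Genton. Optimal estimation of derivatives in nonparametric regression. *Journal of Machine Learning Research*, 17, 2016.

K. De Brabanter, J. De Brabanter, B. De Moor, and I. Gijbels. Derivative estimation with local polynomial fitting. *Journal of Machine Learning Research*, 14:281–301, 2013.

N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

K.K. Frolov. Upper error bounds for quadrature formulas on function classes. *Doklady Akademii Nauk SSSR*, 231:818–821, 1976.

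F. Gonzalez, T. Kakehi, J. Christensen, and J. Wang. The snapshot problem for the wave equation. arXiv:2308.12208, 2023.

S.J. Greenfield and N.R. Wallach. Global hypoellipticity and Liouville numbers. *Proceedings of the American Mathematical Society*, 31:112–114, 1972.

L. Hörmander. *The Analysis of Linear Partial Differential Operators II.* Springer, 1983.

I.M. Johnstone and M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics*, 32:1781–1804, 2004.

E.H. Kennedy, S. Balakrishnan, J.M. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52:793–816, 2024.

D.A. Messenger and D.M. Bortz. Weak SINDy for partial differential equations. *Journal of Computational Physics*, 443:110525, 2021.

D.A. Messenger and D.M. Bortz. Asymptotic consistency of the WSINDy algorithm in the limit of continuum data. arXiv:2211.16000, 2022.

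H.-G. Müller, U. Stadtmüller, and T. Schmitt. Bandwidth choice and confidence intervals for derivatives of noisy data. *Biometrika*, 74:743–749, 1987.

C.J. Stone. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8:1348–1360, 1980.

A.B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

L. Wang, L.D. Brown, T.T. Cai, and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36:646–664, 2008.

W. Wang and L. Lin. Derivative estimation based on difference sequence via locally weighted least squares regression. *Journal of Machine Learning Research*, 16:2617–2641, 2015.

W. Wang, P. Yu, L. Lin, and T. Tong. Robust estimation of derivatives using locally weighted least absolute deviation regression. *Journal of Machine Learning Research*, 20, 2019.
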